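# Adaptive operator extrapolation for smooth saddle problems in $L_p$ spaces: a rate that does not degenerate as $p$ grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex-concave saddle problems on bounded convex subsets of $L_p$, $2<p<\infty$. The function is assumed convex-concave, with Lipschitz gradient, when its first variable ranges over the whole space. The usual reduction to a monotone inclusion gives the rate $N^{-2/p}$, which degenerates as $p$ grows. We construct an operator extrapolation method with adaptive weighted metrics whose duality gap is $O((p/N)^{1/2+1/p})$ after $N$ forward steps in the first variable and at most $N$ backward steps in the second. A variant that uses only gradients reaches accuracy $\varepsilon$ with $O(p^3\varepsilon^{-\nu}\ln(p/\varepsilon))$ evaluations, where $\nu=p(4p+2)/(p+2)^2<4$. For the maximum norm in $R^d$ the count is polynomial in $1/\varepsilon$ and $\ln d$. A lower bound for deterministic methods with feasible queries shows that general monotone variational inequalities admit no such estimates, either in $\ell_p$ with $p>4$ or on the cube. The auxiliary convex problems, which do not involve the saddle function, are solved exactly and are not counted.

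**Keywords**

Saddle problem, operator extrapolation, adaptability, variational inequality, oracle complexity, Lebesgue space, square function

## 1. Introduction

Let $E=L_p(\Omega)$ be a real Lebesgue space with $2<p<\infty$. Our subject is the saddle problem

$$\min_{x\in P}\max_{y\in Q}F(x,y), \tag{1}$$

where $P,Q\subseteq E$ are closed convex sets of diameter at most $D$, and $F$ is convex-concave with $L$-Lipschitz gradient. The error of a pair $(\hat x,\hat y)\in P\times Q$ is its duality gap

$$\operatorname{Gap}(\hat x,\hat y)=\sup_{y\in Q}F(\hat x,y)-\inf_{x\in P}F(x,\hat y).$$

For a required accuracy $\varepsilon\in(0,LD^2]$ we write $\kappa=LD^2/\varepsilon$.

Problem (1) is usually treated as the inclusion $0\in(A+B)z$, where $A$ is the normal cone operator of $P\times Q$ and $B=(\nabla_1F,-\nabla_2F)$ is monotone. One can then apply the mirror-prox method [1], or operator extrapolation [2, 3]:

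$$z_{n+1}=(J+\lambda A)^{-1}\big(Jz_n-\lambda Bz_n-\lambda(Bz_n-Bz_{n-1})\big),$$

where $J$ is a duality mapping. In a Hilbert space this reduction loses nothing. It gives the complexity $O(\kappa)$, which is optimal already for bilinear coupling [4].

Denysov and Semenov [5] proved weak convergence of an adaptive version of operator extrapolation in 2-uniformly convex, uniformly smooth spaces with sequentially weakly continuous $J$. They singled out the spaces $L_p$ and the Sobolev spaces with $p>2$ as an important case left open.

The difficulty is quantitative. With the kernel $\|\cdot\|^p$, the usual analysis leaves an error of order $\max_{t\ge0}(\lambda t^2-t^p)$ at each step. The best choice of $\lambda$ then gives the rate $N^{-2/p}$, that is, the complexity $\kappa^{p/2}$. This exponent is unbounded in $p$. Smooth convex minimization behaves differently: its optimal complexity exponent is $p/(p+2)<1$ [6, 7].

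For saddle problems, the lack of uniform convexity has been overcome in special cases. Sherman [8] treated bilinear problems on the product of a cube and a simplex. The Frank–Wolfe methods of [9] need strong convexity, of the function or of the sets, together with further conditions. For general smooth convex-concave functions we know of no earlier bound with an exponent bounded in $p$, and of none that is polylogarithmic in the dimension on a product of cubes.

In this article we obtain such bounds, under the assumptions listed in Section 3. These require convex-concavity and smoothness on $E\times Q$, and not only on $P\times Q$.

- With backward (resolvent-type) steps in $y$, problem (1) is solved with $O(p\kappa^{2p/(p+2)})$ evaluations of $\nabla_1F$. This exponent is less than $\min\{2,p/2\}$ for every $p>2$ (Theorem 1).
- With gradients only, the exponent is $p(4p+2)/(p+2)^2$, up to a logarithmic factor. It is always less than 4, and less than $p/2$ for $p>4$ (Theorem 2).
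- For the maximum norm in $R^d$, the number of gradients is polynomial in $\kappa$ and $\ln d$ (Theorem 3).

To show that the saddle structure is necessary for these results, we also prove a lower bound for general monotone operators, valid for deterministic methods with feasible queries (Theorem 4).

The main idea is Lemma 3. If $F(x,\cdot)$ is almost affine on a family of points, then so is the *vector-valued* map $\nabla_1F(x,\cdot)$. An affine Lipschitz map $L_p\to L_p^*$ transfers bounds on square functions, and an adaptive metric can exploit this. If $F(x,\cdot)$ is not almost affine, then averaging the points gains enough to pay for the error.

The other tools have known origins. Coordinatewise adaptive metrics come from [10], and extrapolation in dual averaging form from [11]. Regret bounds in terms of Rademacher averages were developed in [12]. Our outer loop is an estimate-sequence scheme [6] with an inner iterative process, as in [13, 14]. The proof of Lemma 3 uses Glaeser's inequality for nonnegative functions [15].

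Section 2 collects facts about $L_p$. Section 3 describes the method, and Section 4 proves its rate. Section 5 contains the gradient-only variant. Section 6 compares saddle problems with variational inequalities.

## 2. Preliminaries

Let $1/p+1/q=1$. We write $\|\cdot\|$ for the norm of $E=L_p$ and $\|\cdot\|_*$ for the norm of $E^*=L_q$. Powers and square roots of functions are taken pointwise. All constants in $O(\cdot)$ are absolute.

For a nonnegative function $s\in L_p$ put

$$\omega_s(z)=\int_\Omega\big(s^{p-2}z^2+|z|^p\big).$$

This functional is nondecreasing in $s$, and

$$\|z\|^p=\omega_0(z)\le\omega_s(z)\le\|s\|^p+2\|z\|^p. \tag{2}$$

We call $z\in C$ a $\delta$-minimizer of $f$ on $C$ if $f(z)\le\inf_Cf+\delta$.

**Lemma 1.** Let $C\subseteq E$ be convex, $\beta>0$, $c\in E$, and let $f-\beta\omega_s(\cdot-c)$ be convex on $C$. If $z$ is a $\delta$-minimizer of $f$ on $C$, then

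$$f(z')\ge f(z)+2\beta\,\omega_s\Big(\frac{z'-z}{2}\Big)-2\delta\quad\forall z'\in C.$$

**Proof.** The parallelogram identity and Clarkson's inequality [16] give

$$\omega_s\Big(\frac{u+v}2\Big)+\omega_s\Big(\frac{u-v}2\Big)\le\frac{\omega_s(u)+\omega_s(v)}2 .$$

Hence $f(z)-\delta\le f\big(\frac{z+z'}2\big)\le\frac{f(z)+f(z')}2-\beta\omega_s\big(\frac{z'-z}2\big)$. ∎

Let $\epsilon_t$ be independent random signs. For real numbers $a_t$, Khintchine's inequalities [17] state that $(\sum a_t^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\epsilon_ta_t|$ and $(\mathbb E|\sum\epsilon_ta_t|^p)^{1/p}\le\sqrt p\,(\sum a_t^2)^{1/2}$. Apply them pointwise and use the inequalities of Minkowski and Jensen. For $e_t\in L_q$ and $d_t\in L_p$ we get

$$\Big\|\big(\textstyle\sum e_t^2\big)^{1/2}\Big\|_*\le\sqrt2\;\mathbb E\Big\|\sum\epsilon_te_t\Big\|_*,\qquad \mathbb E\Big\|\sum\epsilon_td_t\Big\|\le\sqrt p\,\Big\|\big(\sum d_t^2\big)^{1/2}\Big\|. \tag{3}$$

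**Lemma 2.** (a) Let $d_1,\dots,d_m\in L_p$ and $\sigma_t=\big(\frac1{16p}\sum_{i\le t}d_i^2\big)^{1/2}$, with $\sigma_0=\sigma_{-1}=0$. Then

$$\sum_{t=1}^m\omega_{\sigma_{t-2}}(d_t/2)\ge4\|\sigma_m\|^p.$$

(b) Let $e_1,\dots,e_m\in L_q$, $T_t=\big(\sum_{i\le t}e_i^2\big)^{1/2}$, $T_0=0$ and $s_t=T_{t-1}^{q-1}$. Then for all $z_1,\dots,z_m\in L_p$

$$2\sum_{t=1}^m\big(\langle e_t,z_t\rangle-\omega_{s_t}(z_t)\big)\le6\|T_m\|_*^q.$$

**Proof.** We argue pointwise, then sum over $t$ and integrate.

(a) By convexity of $r\mapsto r^{p/2}$,

$$\sigma_t^p-\sigma_{t-1}^p\le\tfrac18\,\sigma_t^{p-2}(d_t/2)^2 .$$

If $\sigma_t^2\le(1+1/p)\sigma_{t-2}^2$, then $\sigma_t^{p-2}\le2\sigma_{t-2}^{p-2}$. Otherwise, with $d_0=0$,

$$\sigma_t^2\le(p+1)(\sigma_t^2-\sigma_{t-2}^2)\le\tfrac14\max\{d_t^2,d_{t-1}^2\}.$$

In both cases

$$\sigma_t^p-\sigma_{t-1}^p\le\tfrac14\,\sigma_{t-2}^{p-2}(d_t/2)^2+\tfrac18\big(|d_t/2|^p+|d_{t-1}/2|^p\big).$$

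(b) Note that $s_t^{p-2}=T_{t-1}^{2-q}$. Points where $e_t=0$ contribute nothing positive. At the other points

$$e_tz_t-s_t^{p-2}z_t^2-|z_t|^p\le\frac{e_t^2}{\max\{T_{t-1},|e_t|\}^{2-q}}\le\sqrt2\,e_t^2\,T_t^{q-2}\le2\sqrt2\,(T_t^q-T_{t-1}^q).$$

The first inequality is Young's inequality applied to either negative term. The last one follows from concavity of $r\mapsto r^{q/2}$. ∎

## 3. Algorithm

We make the following assumptions.

- **(A1)** $P,Q\subseteq E$ are nonempty, closed and convex, with diameters at most $D$.
- **(A2)** $F:E\times E\to R$ is Fréchet differentiable. The function $F(\cdot,y)$ is convex on $E$ for $y\in Q$, and $F(x,\cdot)$ is concave on $Q$ for $x\in E$.
- **(A3)** $\|\nabla_1F(x,y)-\nabla_1F(x',y')\|_*\le L(\|x-x'\|+\|y-y'\|)$ for $x,x'\in E$ and $y,y'\in Q$.

After translating the sets and replacing $F$ by $F(Dx,Dy)/(LD^2)$, we may assume that

$$0\in P,\qquad0\in Q,\qquad L=D=1 .$$

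The algorithms and lemmas of Sections 3–5 use this normalization. For $\lambda>0$ put

$$G(x,y)=F(x,y)-\lambda\|y\|^p .$$

The method consists of cycles. Within one cycle, all gradients $\nabla_1F$ are taken at the same first argument $a$.

**Algorithm 1 (one cycle).**

The input is $a\in P$, $b\in Q$, $\xi>0$, $\lambda>0$ and an integer $m\ge1$. Put

$$\delta=\xi^2,\quad\alpha=448\,m\,\xi^{2-p},\quad\beta=4^{-p}m\lambda,\quad y_0=b,\quad g_0=\nabla_1F(a,b),\quad T_0=\sigma_0=0 .$$

For $t=1,\dots,m$ do the following.

1. *Forward step.* With $s_t=T_{t-1}^{q-1}$, compute
$$x_t=\arg\min_{x\in P}\Big\{\Big\langle\sum_{i=1}^{t-1}g_i+g_{t-1},\,x\Big\rangle+\frac t2\|x-a\|^2+\alpha\,\omega_{s_t}(x-a)\Big\}.$$
2. *Backward step.* Let $C_t(y)=\beta\omega_{\sigma_{t-1}}(y-b)-\sum_{i=1}^{t-1}h_i(y)$. Find $y_t\in Q$ and a continuous affine function $h_t$ such that $h_t\ge G(x_t,\cdot)$ on $Q$ and
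$$C_t(y_t)-G(x_t,y_t)\le\min_Q\,(C_t-h_t)+\delta. \tag{4}$$
3. *Update of the metrics.* Put $g_t=\nabla_1F(a,y_t)$ and
$$T_t^2=T_{t-1}^2+\frac{(g_t-g_{t-1})^2}{\alpha^2},\qquad\sigma_t^2=\sigma_{t-1}^2+\frac{(y_t-y_{t-1})^2}{16p}.$$

The output is

$$\bar x=\frac1m\sum_{t=1}^mx_t,\qquad\bar y=\frac1m\sum_{t=1}^my_t,\qquad l(x)=G(a,\bar y)+\langle\nabla_1F(a,\bar y),x-a\rangle .$$

**Remark 1.** From step $t$ to step $t+1$, the linear term of the forward step changes by $g_t+(g_t-g_{t-1})$. So this step is operator extrapolation in dual averaging form. The adaptive parameters $s_t$ and $\sigma_t$ are functions on $\Omega$, instead of the scalar step size of [5].

**Remark 2.** Condition (4) can always be met. Take for $y_t$ the maximizer of $G(x_t,\cdot)-C_t$ on $Q$, and for $h_t$ the tangent of $G(x_t,\cdot)$ at $y_t$. This is a resolvent-type step for $F(x_t,\cdot)$. The value $g_m$ is needed only in the analysis, so a cycle uses $m+1$ evaluations of $\nabla_1F$.

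The cycles are combined as follows. Throughout, $c_0=3200$.

**Algorithm 2.**

Choose an integer $K\ge1$. Put

$$m=\lceil4pK\rceil,\quad\lambda=K^{-1-2/p},\quad\rho=2K^{-1/p},\quad\psi_0(u)=2c_0\rho^2K\|u\|^p,\quad u_0=\bar x_0=\bar y_0=0 .$$

For $k=1,\dots,K$ do the following.

1. Put $\gamma_k=\frac2{k+1}$ and $a_k=(1-\gamma_k)\bar x_{k-1}+\gamma_ku_{k-1}$.
2. Run Algorithm 1 with $a=a_k$, $b=\bar y_{k-1}$, $\xi=\gamma_k\rho$. Denote its output by $\bar x_k,\bar y_k,l_k$.
3. Put $\psi_k=\psi_{k-1}+2k\,l_k$ and $u_k=\arg\min_P\psi_k$.

The output is $\hat x=\bar x_K$ and $\hat y=\frac1{K(K+1)}\sum_{k=1}^K2k\,\bar y_k$.

## 4. Proof of convergence

We first study one cycle. Define its Jensen gap by

$$\Gamma=F(a,\bar y)-\frac1m\sum_{t=1}^mF(a,y_t)\ge0 .$$

The next lemma is where the saddle structure gives more than monotonicity.

**Lemma 3.** We have

$$\Big\|\nabla_1F(a,\bar y)-\frac1m\sum_{t=1}^mg_t\Big\|_*\le\sqrt{2\Gamma}. \tag{5}$$

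For all $\theta_1,\dots,\theta_m\in[-1,1]$ with zero sum,

$$\Big\|\sum\theta_tg_t\Big\|_*\le\Big\|\sum\theta_ty_t\Big\|+m\sqrt{2\Gamma}. \tag{6}$$

Consequently,

$$\alpha\|T_m\|_*\le12p\|\sigma_m\|+4m\sqrt\Gamma. \tag{7}$$

**Proof.** For probability weights $\pi=(\pi_1,\dots,\pi_m)$ put $y_\pi=\sum\pi_ty_t$ and

$$\Gamma_\pi(x)=F(x,y_\pi)-\sum\pi_tF(x,y_t).$$

By concavity in $y$, this function is nonnegative on all of $E$. Its first term has a 1-Lipschitz gradient, and the subtracted terms are convex. Hence

$$0\le\Gamma_\pi(a+h)\le\Gamma_\pi(a)+\langle\nabla\Gamma_\pi(a),h\rangle+\tfrac12\|h\|^2\quad\forall h\in E .$$

Minimizing over $h$ gives

$$\Big\|\nabla_1F(a,y_\pi)-\sum\pi_tg_t\Big\|_*=\|\nabla\Gamma_\pi(a)\|_*\le\sqrt{2\Gamma_\pi(a)}. \tag{8}$$

For uniform weights this is (5).

Now take $\pi_t^\pm=(1\pm\theta_t)/m$. The point $\bar y$ is the midpoint of $y_{\pi^+}$ and $y_{\pi^-}$, so $\Gamma_{\pi^+}(a)+\Gamma_{\pi^-}(a)\le2\Gamma$. By (8) and (A3),

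$$\frac2m\Big\|\sum\theta_tg_t\Big\|_*\le\|y_{\pi^+}-y_{\pi^-}\|+\sqrt{2\Gamma_{\pi^+}(a)}+\sqrt{2\Gamma_{\pi^-}(a)}\le\frac2m\Big\|\sum\theta_ty_t\Big\|+2\sqrt{2\Gamma}.$$

This proves (6).

For any signs $\epsilon_t$, the sum $\sum_{t=2}^m\epsilon_t(g_t-g_{t-1})$ has the form $2\sum\theta_tg_t$ with $\theta$ as in (6). Treating the term $t=1$ by (A3), we obtain

$$\Big\|\sum_{t=1}^m\epsilon_t(g_t-g_{t-1})\Big\|_*\le\|y_1-y_0\|+\Big\|\sum_{t=2}^m\epsilon_t(y_t-y_{t-1})\Big\|+2m\sqrt{2\Gamma}.$$

Average over the signs and apply (3):

$$\alpha\|T_m\|_*\le\sqrt2\,(1+\sqrt p)\cdot4\sqrt p\,\|\sigma_m\|+4m\sqrt\Gamma .$$

This implies (7). ∎

The error of the forward steps is controlled by $T_m$. Put

$$f_t(x)=\langle g_t,x-a\rangle+\tfrac12\|x-a\|^2.$$

**Lemma 4.** For all $x\in P$,

$$\sum_{t=1}^mf_t(x_t)\le\sum_{t=1}^mf_t(x)+2\alpha\|x-a\|^p+7\alpha\|T_m\|_*^q .$$

**Proof.** Let $\Psi_t=f_1+\dots+f_t+\alpha\omega_{s_t}(\cdot-a)$ and $e_t=(g_t-g_{t-1})/\alpha$. The point $x_t$ minimizes $\Psi_t-\alpha\langle e_t,\cdot\rangle$ on $P$. Put $x_{m+1}=x$ and $z_t=(x_t-x_{t+1})/2$. Lemma 1 gives

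$$\Psi_t(x_t)\le\Psi_t(x_{t+1})+2\alpha\big(\langle e_t,z_t\rangle-\omega_{s_t}(z_t)\big).$$

Since $s_t$ is nondecreasing, $\Psi_t(x_{t+1})\le\Psi_{t+1}(x_{t+1})-f_{t+1}(x_{t+1})$ for $t<m$. Also $f_1(x_1)\le\Psi_1(x_1)$. Summing and using Lemma 2(b), we get

$$\sum f_t(x_t)\le\Psi_m(x)+6\alpha\|T_m\|_*^q .$$

It remains to apply (2) and $\|s_m\|^p\le\|T_m\|_*^q$. ∎

In the estimate for the backward steps, $\sigma_m$ appears with a negative sign.

**Lemma 5.** For all $y\in Q$,

$$G(\bar x,y)+\lambda\Big\|\frac{y-\bar y}2\Big\|^p\le\frac1m\sum_{t=1}^mG(x_t,y_t)+\lambda\Big\|\frac{\bar y-b}2\Big\|^p-7\lambda\Big\|\frac{\sigma_m}4\Big\|^p+5\delta .$$

**Proof.** Put $\Phi_t=C_t-h_t$ and $\Phi_0=\beta\omega_0(\cdot-b)$. By (4) and $h_t\ge G(x_t,\cdot)$, the point $y_t$ is a $\delta$-minimizer of $\Phi_t$ on $Q$. This also holds for $t=0$, and $\Phi_0(y_0)=0$. Since $\Phi_t\ge\Phi_{t-1}-h_t$, Lemma 1 gives

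$$\Phi_t(y_t)\ge\Phi_{t-1}(y_{t-1})-h_t(y_t)+2\beta\,\omega_{\sigma_{t-2}}\Big(\frac{y_t-y_{t-1}}2\Big)-2\delta .$$

Summing and using Lemma 2(a), we obtain

$$\Phi_m(y_m)\ge-\sum h_t(y_t)+8\beta\|\sigma_m\|^p-2m\delta .$$

On the other hand, $\Phi_m(y_m)\le\Phi_m(y)+\delta$. Together with (2), this yields

$$\sum\big(h_t(y)-h_t(y_t)\big)\le2\beta\|y-b\|^p-7\beta\|\sigma_m\|^p+3m\delta. \tag{9}$$

The function $h_t-G(x_t,\cdot)$ is nonnegative on $Q$, and by (4) its value at $y_t$ is at most $\delta$. It is the sum of a convex function and $\lambda\|\cdot\|^p$. By Lemma 1,

$$G(x_t,y)-G(x_t,y_t)\le h_t(y)-h_t(y_t)-2\lambda\Big\|\frac{y-y_t}2\Big\|^p+2\delta .$$

Average over $t$ and use (9), convexity and $\beta/m=4^{-p}\lambda$:

$$G(\bar x,y)\le\frac1m\sum G(x_t,y_t)+2\lambda\Big\|\frac{y-b}4\Big\|^p-2\lambda\Big\|\frac{y-\bar y}2\Big\|^p-7\lambda\Big\|\frac{\sigma_m}4\Big\|^p+5\delta .$$

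Finally, $2\|\frac{y-b}4\|^p\le\|\frac{y-\bar y}2\|^p+\|\frac{\bar y-b}2\|^p$ by convexity. ∎

Lemma 3 now lets us cancel both square functions and the Jensen gap.

**Lemma 6.** Suppose that $m\ge4p\,\lambda^{-1/p}\xi^{2/p-1}$. Then for all $x\in P$ and $y\in Q$,

$$G(\bar x,y)+\lambda\Big\|\frac{y-\bar y}2\Big\|^p\le l(x)+\lambda\Big\|\frac{\bar y-b}2\Big\|^p+c_0\xi^2\Big(1+\Big\|\frac{x-a}\xi\Big\|^p\Big).$$

**Proof.** Introduce the numbers

$$r=\frac{\|x-a\|}\xi,\qquad\tau=\frac{\alpha\|T_m\|_*}m,\qquad v=\Big(\frac\lambda\delta\Big)^{1/p}\Big\|\frac{\sigma_m}4\Big\| .$$

By (A3), $F(x_t,y_t)\le F(a,y_t)+f_t(x_t)$. Lemma 4 and convexity of $\|\cdot\|^p$ give

$$\frac1m\sum G(x_t,y_t)\le G(a,\bar y)-\Gamma+\frac1m\sum f_t(x)+896\,\delta r^p+\frac{7\alpha}m\|T_m\|_*^q. \tag{10}$$

From (5) and $\sqrt{2\Gamma}\,\xi r\le\frac\Gamma2+\delta r^2$ we get

$$G(a,\bar y)+\frac1m\sum f_t(x)\le l(x)+\frac\Gamma2+\frac32\delta r^2. \tag{11}$$

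Next we use the definition of $\alpha$, the identity $(p-1)q=p$, and the inequality $u^q\le1+u^2$ for $u\ge0$:

$$\frac{7\alpha}m\|T_m\|_*^q=3136\,\delta\Big(\frac\tau{448\,\xi}\Big)^q\le3136\,\delta+\frac{\tau^2}{64}. \tag{12}$$

By (7) and the assumption on $m$,

$$\frac{\tau^2}{64}\le\frac{9p^2\|\sigma_m\|^2}{2m^2}+\frac\Gamma2\le\frac92\delta v^2+\frac\Gamma2. \tag{13}$$

When (11)–(13) are substituted into (10), the terms with $\Gamma$ cancel. Insert the result into Lemma 5, whose negative term equals $-7\delta v^p$. Apart from $l(x)+\lambda\|\frac{\bar y-b}2\|^p$, the right-hand side is then at most

$$\delta\Big(3141+\frac32r^2+896\,r^p+\frac92v^2-7v^p\Big)\le c_0\delta(1+r^p).$$

Here we used $u^2\le1+u^p$. ∎

We can now prove the main result.

**Theorem 1.** Let $2<p<\infty$ and let (A1)–(A3) hold. Algorithm 2 uses $N=K(m+1)\le5pK^2$ evaluations of $\nabla_1F$ and fewer than $N$ backward steps. Its output satisfies

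$$\operatorname{Gap}(\hat x,\hat y)\le\frac{c_1LD^2}{K^{1+2/p}}\le c_1LD^2\Big(\frac{5p}N\Big)^{\frac12+\frac1p},\qquad c_1=8\cdot10^4 .$$

**Proof.** In cycle $k$ we have $\xi=\gamma_k\rho\ge K^{-1-1/p}$. Therefore

$$\lambda^{-1/p}\xi^{2/p-1}\le K^{\frac1p(1+\frac2p)+(1+\frac1p)(1-\frac2p)}=K,$$

and Lemma 6 applies. Put $W_k=k(k+1)$ and

$$V_k=\sup_{y\in Q}\Big\{G(\bar x_k,y)+\lambda\Big\|\frac{y-\bar y_k}2\Big\|^p\Big\},\qquad Y_k=\lambda\Big\|\frac{\bar y_k-\bar y_{k-1}}2\Big\|^p,\qquad U_k=4c_0\rho^2K\Big\|\frac{u_k-u_{k-1}}2\Big\|^p .$$

Note that $W_k\gamma_k=2k$, $W_k(1-\gamma_k)=W_{k-1}$ and $W_k\gamma_k^2\le4$.

Use Lemma 6 with $x=(1-\gamma_k)\bar x_{k-1}+\gamma_ku_k$. For this point $\|(x-a_k)/\xi\|^p=K\|(u_k-u_{k-1})/2\|^p$. After multiplication by $W_k$ we obtain

$$W_kV_k\le W_{k-1}l_k(\bar x_{k-1})+2k\,l_k(u_k)+W_kY_k+4c_0\rho^2+U_k .$$

By convexity, $l_k\le G(\cdot,\bar y_k)$. Hence $l_k(\bar x_{k-1})\le V_{k-1}-Y_k$. Lemma 1, applied to $\psi_{k-1}$, gives

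$$\psi_k(u_k)\ge\psi_{k-1}(u_{k-1})+U_k+2k\,l_k(u_k).$$

Combining these three inequalities with $Y_k\le\lambda$, we get

$$W_kV_k-\psi_k(u_k)\le W_{k-1}V_{k-1}-\psi_{k-1}(u_{k-1})+2k\lambda+4c_0\rho^2 .$$

Summation over $k$ yields

$$W_KV_K\le\psi_K(u_K)+W_K\lambda+4c_0\rho^2K .$$

Let $x\in P$ and $y\in Q$. Then $V_K\ge F(\hat x,y)-\lambda$. By concavity in the second variable,

$$\psi_K(u_K)\le\psi_K(x)\le2c_0\rho^2K+\sum_{k=1}^K2kF(x,\bar y_k)\le2c_0\rho^2K+W_KF(x,\hat y).$$

Thus

$$F(\hat x,y)-F(x,\hat y)\le2\lambda+\frac{6c_0\rho^2}{K+1}\le(2+24c_0)K^{-1-2/p}.$$

Finally, $N\le K(4pK+2)\le5pK^2$, which gives the second estimate. ∎

We have not tried to optimize the constants.

## 5. Algorithm variants

Theorem 1 needs no Lipschitz condition on $\nabla_2F$. To replace the backward steps by gradient steps, we add one.

- **(A4)** $\|\nabla_2F(x,y)-\nabla_2F(x,y')\|_*\le L\|y-y'\|$ for $x\in P$ and $y,y'\in Q$.

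Fix a backward step of Algorithm 2, and put $f=-G(x_t,\cdot)$ and $C=C_t$. The function $f$ is convex on $Q$. Since $Q$ lies in the unit ball, $\nabla f$ is Lipschitz on $Q$ with constant $1+\lambda p(p-1)\le p^2$. The following is an accelerated method with a uniformly convex composite term, of the type studied in [18].

**Algorithm 3.**

Put

$$\gamma=\min\Big\{\frac12,\ \Big(\frac{\delta^{1-2/p}\beta^{2/p}}{4p^2}\Big)^{\frac p{p+2}}\Big\},\qquad n=\Big\lceil\frac1\gamma\ln\Big(1+\frac{p^2}\delta\Big)\Big\rceil .$$

Let $\varphi_0$ be the tangent of $f$ at $0$, and let $z_0=v_0=\arg\min_Q(\varphi_0+C)$. For $j=0,\dots,n-1$ do the following.

1. Let $\chi_j$ be the tangent of $f$ at $(1-\gamma)z_j+\gamma v_j$. Put $\varphi_{j+1}=(1-\gamma)\varphi_j+\gamma\chi_j$.
2. Put $v_{j+1}=\arg\min_Q(\varphi_{j+1}+C)$ and $z_{j+1}=(1-\gamma)z_j+\gamma v_{j+1}$.

The output is $y_t=z_n$ and $h_t=-\varphi_n$.

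Additive constants in the affine functions do not affect any iterate, so values of $F$ are not needed.

**Lemma 7.** The output of Algorithm 3 satisfies $h_t\ge G(x_t,\cdot)$ on $Q$ and condition (4).

**Proof.** Each $\varphi_j$ is a convex combination of tangents, so $\varphi_j\le f$ on $Q$. Put

$$\Delta_j=(f+C)(z_j)-(\varphi_j+C)(v_j).$$

Then $\Delta_0\le p^2/2$, and (4) means that $\Delta_n\le\delta$.

Let $r=\|v_{j+1}-v_j\|/2$. Smoothness and convexity give

$$(f+C)(z_{j+1})\le(1-\gamma)(f+C)(z_j)+\gamma(\chi_j+C)(v_{j+1})+2p^2\gamma^2r^2 .$$

Lemma 1 and $\gamma\le1/2$ give

$$(\varphi_{j+1}+C)(v_{j+1})\ge(1-\gamma)(\varphi_j+C)(v_j)+\beta r^p+\gamma(\chi_j+C)(v_{j+1}).$$

Let $r_0=(\gamma\delta/\beta)^{1/p}$. The choice of $\gamma$ ensures that $4p^2\gamma r_0^2\le\delta$. Hence

$$\Delta_{j+1}-(1-\gamma)\Delta_j\le2p^2\gamma^2r^2-\beta r^p\le\gamma\delta\Big(\frac12\Big(\frac r{r_0}\Big)^2-\Big(\frac r{r_0}\Big)^p\Big)\le\frac{\gamma\delta}2 .$$

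Therefore $\Delta_n\le(1-\gamma)^np^2/2+\delta/2\le\delta$. ∎

**Theorem 2.** Let $2<p<\infty$, let (A1)–(A4) hold, and let $\kappa=LD^2/\varepsilon\ge1$. Algorithm 2, with backward steps computed by Algorithm 3, finds a pair with $\operatorname{Gap}(\hat x,\hat y)\le\varepsilon$. It uses

$$O\big(p\,\kappa^{\frac{2p}{p+2}}\big)\ \text{evaluations of }\nabla_1F\qquad\text{and}\qquad O\big(p^3\kappa^{\nu(p)}\ln(p\kappa)\big)\ \text{evaluations of }\nabla_2F,$$

all at points of $P\times Q$, where $\nu(p)=\dfrac{p(4p+2)}{(p+2)^2}$.

**Proof.** Take $K=\lceil(c_1\kappa)^{p/(p+2)}\rceil$. Theorem 1 gives the accuracy and the first count.

In every cycle $\delta\ge K^{-2-2/p}$ and $\beta\ge4^{-p}K^{-2/p}$. Hence

$$\delta^{2/p-1}\beta^{-2/p}\le16K^{2-2/p}.$$

So one run of Algorithm 3 uses $n+1=O\big(p^2K^{(2p-2)/(p+2)}\ln(pK)\big)$ gradients. There are at most $5pK^2$ runs. The total is $O\big(p^3K^{(4p+2)/(p+2)}\ln(pK)\big)$, which is the second count. ∎

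Observe that

$$\nu(p)<4,\qquad\frac p2-\nu(p)=\frac{p^2(p-4)}{2(p+2)^2}. \tag{14}$$

Since the constants are polynomial in $p$, we may let $p$ grow with the dimension.

**Theorem 3.** Let (A1)–(A4) hold in $R^d$, $d\ge2$, with the norm $\|\cdot\|_\infty$ and the dual norm $\|\cdot\|_1$. For $\kappa=LD^2/\varepsilon\ge1$, a pair with duality gap at most $\varepsilon$ can be found with $O(\kappa^2\ln d)$ evaluations of $\nabla_1F$ and

$$O\big(\kappa^4\ln^3d\cdot\ln(2+\kappa\ln d)\big)$$

evaluations of $\nabla_2F$.

**Proof.** Take $p=2+\ln d$. Then $\|x\|_\infty\le\|x\|_p\le e\|x\|_\infty$ and $\|g\|_q\le\|g\|_1$. So the assumptions hold in $\ell_p^d$ with constants $L$ and $eD$, and Theorem 2 applies. ∎

**Remark 3.** The Bessel potential is an isomorphism of $L_p(R^n)$ onto the Sobolev space $W_p^k(R^n)$ [19]. After this change of variables, Theorems 1 and 2 hold in $W_p^k(R^n)$ with the same exponents. The constants then depend on $n$, $k$ and $p$.

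## 6. Comparison with variational inequalities

Let $B$ be a monotone $L$-Lipschitz operator, and let $C$ be a closed convex set of diameter $D$. The error of a point $\hat x\in C$ in the corresponding variational inequality is measured by

$$\operatorname{Gap}_B(\hat x)=\sup_{u\in C}\langle Bu,\hat x-u\rangle .$$

For $B=(\nabla_1F,-\nabla_2F)$ and $C=P\times Q$, this quantity is at most the duality gap. So Theorems 1–3 bound it too.

We show that monotonicity alone cannot give these bounds. The argument follows the resisting-oracle scheme [7, 20, 21], in which each evaluation reveals one new direction. It needs the following operator.

**Lemma 8.** Let $n\ge3$ and $\Lambda=1+4\ln n$. There is a monotone operator $M:R^n\to R^n$ with the following properties.

(a) $\|Mz-Mz'\|_1\le\Lambda\|z-z'\|_\infty$.

(b) If $|z_j|\le\frac1{4n}$ for all $j\ge t$, then $(Mz)_j=0$ for $j>t$. Moreover, $Mz$ does not change when $z_{t+1},\dots,z_n$ are replaced by zeros.

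(c) $Mz\le0$ and $\|Mz\|_1\ge\frac12$. If $(Mz)_i\ne0$, then $z_i\le z_n+2\Lambda$.

**Proof.** Let $\eta=n^{-4}$ and $S=\{w\in R^n:\ w_i\ge\eta,\ \sum w_i=1\}$. With $R_i=\sum_{j>i}w_j$, define

$$\Pi_i(w)=\frac in+w_i+R_i\ln w_i+\sum_{j<i}w_j(1-\ln w_j).$$

On $S$ we have $1-\Lambda\le\Pi_i\le1+\Lambda$. For $j>i$,

$$\frac{\partial\Pi_i}{\partial w_j}=\ln w_i=-\frac{\partial\Pi_j}{\partial w_i},$$

while $\partial\Pi_i/\partial w_i=R_{i-1}/w_i$. Also

$$\sum_{i=1}^n\frac{w_i}{R_{i-1}}\le1+\sum_{i<n}\ln\frac{R_{i-1}}{R_i}\le\Lambda .$$

By the Cauchy–Schwarz inequality,

$$\langle\Pi'(w)h,h\rangle=\sum_i\frac{R_{i-1}}{w_i}h_i^2\ge\frac{\|h\|_1^2}\Lambda .$$

So $\Pi$ is strongly monotone on $S$. For every $z$ there is a unique $w=w(z)\in S$ such that

$$\langle\Pi(w)+z,w'-w\rangle\ge0\quad\forall w'\in S. \tag{15}$$

Put $(Mz)_i=\eta-w_i(z)$. Adding the inequalities (15) for $z$ and $z'$ gives

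$$\langle Mz-Mz',z-z'\rangle\ge\Lambda^{-1}\|Mz-Mz'\|_1^2 .$$

This proves monotonicity and (a).

By (15), $w_i>\eta$ implies that $\Pi_i(w)+z_i=\min_j(\Pi_j(w)+z_j)$. Together with the bounds on $\Pi$ and $\|Mz\|_1=1-n\eta$, this proves (c).

For (b), let $j$ be the last index with $w_j>\eta$, and suppose that $j>t$. Then $R_j\le n\eta$, so

$$\Pi_j-\Pi_{j-1}=\frac1n+w_j+R_j\ln w_j-(R_{j-1}+w_{j-1})\ln w_{j-1}\ge\frac1n-\frac{4\ln n}{n^3}>\frac1{2n}\ge z_{j-1}-z_j .$$

This contradicts the minimality of $\Pi_j+z_j$. Hence $w(z)$ lies in the face $\{w\in S:\ w_j=\eta\text{ for }j>t\}$. The same is true after $z_{t+1},\dots,z_n$ are replaced by zeros. On this face, (15) has a unique solution and involves only $z_1,\dots,z_t$. ∎

**Theorem 4.** Let $2<p\le\infty$, $N\ge2$ and $L,D>0$. There is $d_0=O(N^4\ln^3N)$ such that the following holds for all $d\ge d_0$. Let $C$ be the ball of diameter $D$ centered at the origin of $\ell_p^d$. For every deterministic method that evaluates the operator at $N$ points of $C$ and returns $\hat x\in C$, there is a monotone $L$-Lipschitz operator $B:\ell_p^d\to\ell_q^d$ with

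$$\operatorname{Gap}_B(\hat x)\ge\frac{LD^2}{512\,(N+1)^{2/p}\,(1+4\ln(N+1))^2}.$$

**Proof.** Let $n=N+1$ and $r=8\Lambda n^{1/p}$. By scaling we may take $L=\Lambda$ and $D=2r$. Let $b$ be the least integer greater than $32n^2r^2\ln(2n)$, and put $d_0=nb$.

Choose disjoint sets of coordinates $I_1,\dots,I_n$, each of size $b$. For signs $\epsilon_j$, to be fixed below, define

$$(Zx)_i=b^{-1/q}\sum_{j\in I_i}\epsilon_jx_j,\qquad B=Z^*MZ .$$

Since $\|Zx\|_\infty\le\|x\|_p$, the operator $B$ is monotone and $\Lambda$-Lipschitz.

For $x\in C$ we have $b^{-2/q}\sum_{j\in I_i}x_j^2\le r^2/b$. So for random signs, Hoeffding's inequality gives

$$\mathbb P\Big(|(Zx)_i|>\frac1{4n}\Big)\le2\exp\Big(-\frac b{32n^2r^2}\Big)<\frac1n. \tag{16}$$

Denote the query points by $x^1,\dots,x^N$, and put $x^n=\hat x$. When $x^t$ is presented, fix the signs on $I_t$ so that $|(Zx^s)_t|\le\frac1{4n}$ for all $s\le t$. This is possible by (16).

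At the end, $|(Zx^t)_j|\le\frac1{4n}$ for all $j\ge t$. By Lemma 8(b), the value $Bx^t$ depends only on the signs on $I_1,\dots,I_t$. So each answer can be given when it is requested, and all answers agree with the final operator $B$.

Let $x^*_j=8\Lambda b^{-1/p}\epsilon_j$ on the sets $I_i$, and $x_j^*=0$ elsewhere. Then $x^*\in C$, and $(Zx^*)_i=8\Lambda$ for all $i$. Put $u=(\hat x+x^*)/2$ and $z=Zu$. We have $z_n\le5\Lambda$. By Lemma 8(c), $z_i\le7\Lambda$ on the support of $Mz$. Hence

$$\operatorname{Gap}_B(\hat x)\ge\langle Bu,\hat x-u\rangle=\langle Bu,u-x^*\rangle=\sum_i|(Mz)_i|\,(8\Lambda-z_i)\ge\frac\Lambda2=\frac{LD^2}{512\,n^{2/p}\Lambda^2}.\qquad∎$$

For deterministic methods with feasible queries we obtain two separations.

- **In $\ell_p$ with $p>4$.** Monotone variational inequalities need $\kappa^{p/2-o(1)}$ evaluations in high dimension. Saddle problems satisfying (A1)–(A4) need at most $\kappa^{\nu(p)+o(1)}$, and $\nu(p)<p/2$ by (14).
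- **On the cube.** Let $d$ be large and $\varepsilon=cLD^2/\ln^2d$, with a small absolute constant $c$. Monotone variational inequalities need at least $d^{1/5}$ evaluations. By Theorem 3, saddle problems satisfying (A1)–(A4) need only $O(\ln^{12}d)$.

## 7. Conclusions

We constructed an operator extrapolation method with adaptive metrics for smooth convex-concave saddle problems in $L_p$, $p>2$. With backward steps in one variable, its rate is $N^{-1/2-1/p}$. With gradients only, its complexity exponent is less than 4 for all $p$. For $p>4$ and on the cube, treating a saddle problem as a general monotone inclusion provably increases the deterministic complexity. In a Hilbert space it does not.

Several questions remain open. We do not know whether the exponents in Theorems 1 and 2 are optimal. For $2<p\le4$, our total number of gradients does not improve on $\kappa^{p/2}$. The method needs the constants $L$ and $D$, and Lemma 3 uses concavity of $F(x,\cdot)$ at points $x$ outside $P$. Finally, the results concern the number of evaluations of the saddle function's gradients. A practical version would need smaller constants and efficient solvers for the auxiliary problems.
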